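# A short proof of the optimality of the central estimate in nonlinear Set Membership identification

Claude

*Autonomous unpublished manuscript*

## Abstract

The identification of a continuously differentiable regression function with bounded gradient, from finitely many data with bounded noise, is considered. Milanese and Novara (2004) showed that the average of two explicit bounds has minimal guaranteed error in every $L_p$ norm. Their result assumes a strict validation condition and, implicitly, that the bounded regressor domain is convex. In this paper a short and self-contained proof is given. One closed formula provides feasible functions converging uniformly to the bounds, and optimality follows from the triangle inequality. No Voronoi diagrams, almost everywhere differentiation or completion of function spaces are needed. A separate argument shows that strict validation can be weakened to consistency of the assumptions with the data. On nonconvex domains the explicit bounds may fail, but the average of the exact bounds remains optimal whenever the minimal error is finite.

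*Keywords:* System identification; Nonlinear systems; Set Membership; Optimal algorithms; Radius of information

## 1. Introduction

Let a discrete time system be given by the regression

$$y^{t+1}=f_o(w^t),$$

where $w^t\in W\subset\mathbb R^n$ collects past inputs and outputs. The function $f_o$ has to be estimated from finitely many noisy measurements. In the Set Membership (SM) formulation of Milanese and Novara (2004), all that is known is that $f_o$ is continuously differentiable and that its gradient and the noise obey given bounds. The functions compatible with this information are called feasible, and an estimate is judged by its largest $L_p$ distance from a feasible function.

The main result of that paper, its Theorem 7, states that the best estimate is the average of two piecewise conic functions $f_l$ and $f_u$, and that its error is $\frac12\|f_u-f_l\|_p$. The result requires a strict validation condition and, implicitly, convexity of the bounded set $W$ (see Section 2).

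The functions $f_l$ and $f_u$ go back to the extension formulas of McShane (1934). For classes of *Lipschitz* functions, optimality of their average is well known: see Sukharev (1978), Beliakov (2006) and, for noisy data and general monotone norms, Foucart (2025, Theorem 1). In that setting $f_l$ and $f_u$ are themselves feasible, and every estimate is at least half their distance from one of them.

For continuously differentiable functions this argument is not sufficient, since $f_l$ and $f_u$ have corners. The difficulty is to approach them by differentiable functions which exceed neither the gradient bound nor the noise bounds. To this end, Milanese and Novara introduce Hyperbolic Voronoi Diagrams and describe the bounds on their cells (Theorems 3 and 4 there). They deduce differentiability almost everywhere (Theorems 5 and 6), and then pass to the closure of the feasible set in a completion of $C^1(W)$ (Lemma 1).

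Here these five results are replaced by the formula

$$-\frac1k\log\sum_{t=1}^T\frac{e^{-k\bar h^t}}{\cosh\left(k\gamma\|w-\tilde w^t\|\right)},$$

whose notation is given in Section 2. This function is smooth, satisfies the gradient bound, and tends uniformly to $f_u$ from below as $k\to\infty$. These properties are checked in a few lines. They also give the validation condition and the tightness of the bounds, which originally required separate proofs.

It should be noted that the ingredients are classical. The logarithm of a sum of exponentials is a standard smoothing of the maximum, and $\log\cosh$ is the corresponding smoothing of the absolute value (see e.g. Nesterov, 2005). The final step is the usual comparison of radius and diameter (Traub & Woźniakowski, 1980), as in Milanese and Novara (2004) and Foucart (2025). Smooth approximants could also be drawn from the general regularization theory of Lipschitz functions (see e.g. Czarnecki & Rifford, 2006). The contribution here is the direct construction, which needs no regularization theorem and does not even use the Lipschitz continuity of $f_l$ and $f_u$.

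Section 2 fixes the setting. In Section 3 the feasible functions are constructed and the optimal bounds are evaluated. In Section 4 the main theorem is proved. Sections 5 and 6, which are not needed for that proof, examine the role of its two assumptions.

## 2. The nonlinear SM setting

Let $W\subset\mathbb R^n$ be bounded and measurable. The Euclidean norm is denoted by $\|\cdot\|$, the norm of $L_p(W)$ by $\|\cdot\|_p$, and the gradient of $f$ by $f'$. The data $\tilde w^t\in W$ and $\tilde y^{t+1}\in\mathbb R$ satisfy

$$\tilde y^{t+1}=f_o(\tilde w^t)+d^t,\qquad t=1,\dots,T.$$

Constants $\gamma\ge0$ and $\varepsilon^t\ge0$ are given.

*Prior assumption on the function:*

$$f_o\in\mathscr F(\gamma)\doteq\{f\in C^1(W):\ \|f'(w)\|\le\gamma\ \ \forall w\in W\}.$$

*Prior assumption on the noise:* $|d^t|\le\varepsilon^t$ for all $t$.

Put $\bar h^t\doteq\tilde y^{t+1}+\varepsilon^t$ and $\underline h^t\doteq\tilde y^{t+1}-\varepsilon^t$. The following notions are those of Milanese and Novara (2004).

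**Definition 1** (*Feasible Systems Set and optimal bounds*). The feasible functions are the elements of

$$FSS^T\doteq\{f\in\mathscr F(\gamma):\ \underline h^t\le f(\tilde w^t)\le\bar h^t,\ \ t=1,\dots,T\}.$$

The prior assumptions are validated when this set is not empty. The optimal bounds and the central estimate are then

$$\bar f(w)\doteq\sup_{f\in FSS^T}f(w),\qquad \underline f(w)\doteq\inf_{f\in FSS^T}f(w),\qquad f_c\doteq\tfrac12(\underline f+\bar f).$$

**Definition 2** (*Identification error and optimal algorithm*). The error of a measurable estimate $\hat f$ and the radius of information are

$$E(\hat f)\doteq\sup_{f\in FSS^T}\|f-\hat f\|_p,\qquad r_I\doteq\inf_{\hat f}E(\hat f).$$

An algorithm $\phi$ maps $FSS^T$ to an estimate, which need not be feasible. It is optimal if $E[\phi(FSS^T)]=r_I$.

Now define

$$f_u(w)\doteq\min_t\left(\bar h^t+\gamma\|w-\tilde w^t\|\right),\qquad f_l(w)\doteq\max_t\left(\underline h^t-\gamma\|w-\tilde w^t\|\right),\tag{1}$$

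and consider the assumptions

- **(A1)** $W$ is convex;
- **(A2)** $f_u(\tilde w^t)>\underline h^t$ for $t=1,\dots,T$.

**Remark.** (A2) is the standing assumption of Milanese and Novara (2004), made after their Theorem 1. (A1) is not stated there, but it is used when the mean value theorem is applied between a data point and an arbitrary point of $W$. Section 6 shows that the result with the explicit bounds (1) is false for general $W$. Section 5 proves the version with the exact bounds $\underline f,\bar f$ without either assumption.

## 3. Validation and evaluation of the optimal bounds

For $k=1,2,\dots$ let $\delta_k\doteq\frac1k\log(2T)$ and

$$\bar g_k(w)\doteq-\frac1k\log\sum_{t=1}^T\frac{e^{-k\bar h^t}}{\cosh(k\gamma\|w-\tilde w^t\|)},\qquad 
\underline g_k(w)\doteq\frac1k\log\sum_{t=1}^T\frac{e^{k\underline h^t}}{\cosh(k\gamma\|w-\tilde w^t\|)}.\tag{2}$$

**Lemma 1.** *The functions $\bar g_k$ and $\underline g_k$ belong to $\mathscr F(\gamma)$, and*

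$$f_u-\delta_k\le\bar g_k\le f_u,\qquad f_l\le\underline g_k\le f_l+\delta_k.\tag{3}$$

**Proof.** Write $\bar g_k=-\frac1k\log S$, where $S=\sum_ts_t$ is the first sum in (2). Since $\cosh x$ is an everywhere convergent power series in $x^2$, each $s_t$ is smooth and positive on all of $\mathbb R^n$. Moreover,

$$\|s_t'(w)\|=k\gamma\tanh(k\gamma\|w-\tilde w^t\|)\,s_t(w)\le k\gamma\,s_t(w).$$

Summing gives $\|S'\|\le k\gamma S$, that is, $\|\bar g_k'\|\le\gamma$.

From $e^{-x}\le1/\cosh x\le2e^{-x}$ for $x\ge0$, and from (1), it follows that

$$e^{-kf_u}\le S\le2T\,e^{-kf_u}.$$

Taking logarithms gives (3) for $\bar g_k$. Replacing each $\bar h^t$ by $-\underline h^t$ turns $\bar g_k$ into $-\underline g_k$ and $f_u$ into $-f_l$, which gives the claims for $\underline g_k$. □

**Theorem 1.** *Let (A1) and (A2) hold. Then:*

(i) *$\bar g_k,\underline g_k\in FSS^T$ for all large $k$. In particular, the prior assumptions are validated.*

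(ii) *$\bar f=f_u$ and $\underline f=f_l$ on $W$.*

**Proof.** (i) By (3), (1) and (A2), for each $t$,

$$\bar g_k(\tilde w^t)\le f_u(\tilde w^t)\le\bar h^t,\qquad \lim_{k\to\infty}\bar g_k(\tilde w^t)=f_u(\tilde w^t)>\underline h^t.$$

As there are finitely many data, $\bar g_k$ is feasible for large $k$. Assumption (A2) says that $\bar h^\tau+\gamma\|\tilde w^t-\tilde w^\tau\|>\underline h^t$ for all $t,\tau$. This is the same as $f_l(\tilde w^\tau)<\bar h^\tau$ for all $\tau$, so the argument applies to $\underline g_k$ with the inequalities reversed.

(ii) Let $f$ be feasible and $w\in W$. By (A1), the mean value theorem gives $|f(w)-f(\tilde w^t)|\le\gamma\|w-\tilde w^t\|$ for every $t$. Since $\underline h^t\le f(\tilde w^t)\le\bar h^t$, we obtain $f_l(w)\le f(w)\le f_u(w)$. By (i) and (3), both bounds are limits of feasible functions. □

## 4. Optimal algorithm and radius of information

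The main result, Theorem 7 of Milanese and Novara (2004), can now be proved.

**Theorem 2.** *Let (A1) and (A2) hold, so that $f_c=\frac12(f_l+f_u)$. For every $p\in[1,\infty]$:*

(i) *The algorithm $\phi_c(FSS^T)=f_c$ is optimal.*

(ii) *$E(f_c)=\frac12\|\bar f-\underline f\|_p=r_I=\inf_\phi E[\phi(FSS^T)]$.*

**Proof.** Every feasible $f$ satisfies $|f-f_c|\le\frac12(\bar f-\underline f)$ pointwise. Hence

$$E(f_c)\le\tfrac12\|\bar f-\underline f\|_p.\tag{4}$$

Let $\hat f$ be any estimate. For large $k$ the functions $\bar g_k$ and $\underline g_k$ are feasible, so

$$2E(\hat f)\ge\|\bar g_k-\hat f\|_p+\|\hat f-\underline g_k\|_p\ge\|\bar g_k-\underline g_k\|_p.\tag{5}$$

By (3) and Theorem 1, $\bar g_k-\underline g_k\to\bar f-\underline f$ uniformly on the bounded set $W$, and therefore in $L_p(W)$. Thus $E(\hat f)\ge\frac12\|\bar f-\underline f\|_p$. Together with (4), this proves both claims. □

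**Remark.** The set $FSS^T$ is convex, so $\frac12(\bar g_k+\underline g_k)$ is feasible for large $k$. By (3) it differs from $f_c$ by at most $\delta_k/2$ at every point. This is an explicit form of Theorem 8 of Milanese and Novara (2004), on the approximation of $f_c$ by feasible functions.

## 5. Weaker assumptions

Assumption (A2) forces $\varepsilon^t>0$ for all $t$, and so excludes exact measurements. In this section it is only assumed that $FSS^T\ne\emptyset$, which is true whenever the prior assumptions are correct. The tool is a smoothing of $x_+\doteq\max(x,0)$, a familiar device in optimization (see e.g. Chen & Mangasarian, 1996).

**Lemma 2.** *Let $f\in FSS^T$ and $\delta>0$, and let $g\in\mathscr F(\gamma)$ satisfy $g(\tilde w^t)\le\bar h^t$ for all $t$. Then there is $m\in FSS^T$ with $m\ge\max(f,g-\delta)$ on $W$.*

**Proof.** The function $\psi(x)\doteq\sqrt{x_+^2+\delta^2}-\delta$ is continuously differentiable, with $0\le\psi'\le1$ and $(x-\delta)_+\le\psi(x)\le x_+$. Put $m\doteq f+\psi(g-f)$. At each point $m'$ is a convex combination of $f'$ and $g'$, so $m\in\mathscr F(\gamma)$. Also,

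$$\max(f,g-\delta)\le m\le\max(f,g),$$

which implies $\underline h^t\le m(\tilde w^t)\le\bar h^t$ for all $t$. □

**Theorem 3.** *Let $W$ be bounded and measurable, $FSS^T\ne\emptyset$ and $p\in[1,\infty]$. Then:*

(i) *$r_I=\frac12\|\bar f-\underline f\|_p$. If this value is finite, $f_c$ is defined almost everywhere and $E(f_c)=r_I$.*

(ii) *If $W$ is convex, then $\bar f=f_u$ and $\underline f=f_l$, so that the conclusions of Theorem 2 hold.*

**Proof.** (i) The bounds $\bar f$ and $\underline f$, possibly infinite, are semicontinuous and hence measurable. The sets $\{(w,y):y<q(w)\}$, $q\in FSS^T$, are open in the separable metric space $W\times\mathbb R$. By Lindelöf's theorem, countably many of them have the same union as the whole family. Thus $\bar f=\sup_jq_j$ for some feasible $q_1,q_2,\dots$

Fix $\delta>0$ and a feasible $a_0$. Let $a_j$ be given by Lemma 2 with $f=a_{j-1}$ and $g=q_j$. The $a_j$ are feasible and increase to a limit which is at least $\bar f-\delta$. Changing the signs of functions and outputs gives feasible $b_j$, with $b_0=a_0$, which decrease to a limit at most $\underline f+\delta$. Therefore the nonnegative functions $a_j-b_j$ increase to a limit $D$ with $\bar f-\underline f\le D+2\delta$.

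As in (5), $\|a_j-b_j\|_p\le2E(\hat f)$ for every estimate $\hat f$. It follows that $\|D\|_p\le2E(\hat f)$. For $p<\infty$ this is monotone convergence, and for $p=\infty$ it holds because a countable union of null sets is null. Hence

$$\|\bar f-\underline f\|_p\le2E(\hat f)+2\delta\|1\|_p.$$

Letting $\delta\to0$ gives $r_I\ge\frac12\|\bar f-\underline f\|_p$. If the right-hand side is infinite, equality holds. Otherwise both bounds are finite almost everywhere, and (4), whose proof uses only Definitions 1 and 2, completes the argument.

(ii) The proof that $f_l\le f\le f_u$ for feasible $f$, in Theorem 1, used only (A1). Lemma 1 used neither assumption. Lemma 2, applied to any feasible $f$ with $g=\bar g_k$ and $\delta=\delta_k$, gives a feasible $m\ge f_u-2\delta_k$. Letting $k\to\infty$ yields $\bar f=f_u$, and $\underline f=f_l$ follows by symmetry. These functions are bounded on $W$, so (i) applies with a finite value. □

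## 6. Example: a nonconvex domain

In polar coordinates $(r,\theta)$ of the plane, let $W$ be the slit annulus $1<r<2$, $|\theta|<\pi$. Take $\gamma=1$ and a single measurement, at the point $\tilde w^1$ with $r=3/2$ and $\theta=-3$. Let the measured output be $0$ and the noise bound be $1$. Then (A2) holds.

The functions $\pm(\theta+3)$ vanish at $\tilde w^1$ and their gradients have norm $1/r<1$, so both are feasible. For $p=\infty$, the triangle inequality gives $r_I\ge\pi+3>6$. On the other hand,

$$\tfrac12\|f_u-f_l\|_\infty=1+\sup_{w\in W}\|w-\tilde w^1\|\le5.$$

Thus, even on a bounded, open and connected domain, the functions (1) need not give the optimal bounds or the radius of information. A geometric assumption such as (A1) is therefore needed for the explicit form of the theorem, whatever proof is used.

## 7. Conclusions

On a bounded convex domain and under strict validation, the optimality of the central estimate has been reduced to the elementary properties of the functions (2). The same functions validate the prior assumptions, show that the bounds (1) are tight, and provide smooth feasible models arbitrarily close to the optimal one. With one further lemma, strict validation can be replaced by nonemptiness of the feasible set. Convexity then serves only to express the optimal bounds in the closed form (1), which also ensures that the radius of information is finite.
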